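# A Half-Variance Law for Nonparametric Conditional Quantile Estimation from Return Curves under Time-Varying Stochastic Volatility

Claude

*Autonomous unpublished manuscript*

**Abstract.** Functional Nadaraya-Watson (NW) estimators forecast quantiles of asset returns from the latest curve. Their usual theory requires the conditional law to be continuous in the curve, which fails under stochastic volatility. We determine their limit in that case. The curves are cut from a continuously observed one-factor stochastic volatility diffusion whose coefficients vary in rescaled time and satisfy growth, ellipticity and mean-reversion conditions. We prove that a curve conditioned to lie in a small $L^2$ ball around a typical curve has asymptotically half of its spot variance, both in measure over the period and at the closing instant. Consequently, if $h\to0$ and $h^2\log T\to\infty$, the NW conditional quantile converges to the quantile that would be correct if the current variance were halved. In the short-horizon limit, a nominal 1% Value-at-Risk is exceeded with probability about 5%. Multiplying the query curve by $\sqrt2$ restores consistency.

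**2020 Mathematics Subject Classifications:** 62G08, 62M10, 62R10, 60F10, 91G70

**Key Words and Phrases:** Conditional quantile; Functional time series; Nadaraya-Watson estimation; Small ball probability; Stochastic volatility

## 1. Introduction

Kernel estimation of a conditional distribution given a curve is a standard tool of functional data analysis [2, 3], and functional methods are used to measure market risk [6, 7]. Kernel theory has been extended to locally stationary functional time series for conditional means [4] and conditional laws [5]. Tinio [1] proposed an NW conditional quantile estimator in this setting. He applied it to a stock index by cutting the record into curves and predicting a value of the next curve from the current one.

The theory in [1–5] assumes that the target varies continuously with the curve. In financial models, however, the conditional quantile of a return is governed by the current volatility. A curve reveals its volatility through its quadratic variation, which is not continuous in the $L^2$ distance. The theory therefore does not say whether the estimator works in the standard models of asset prices.

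In this paper, the question is answered for the $L^2$ distance and for a class of one-factor stochastic volatility diffusions with drift, leverage and time-varying coefficients. The class contains the Heston model [18] with imperfect correlation and the strict Feller condition. If a regular curve $x$ has spot variance $v$, then the curves close to $x$ have spot variance close to $v/2$ (Theorem 3.1). The estimator of [1] therefore converges to the predictive law started from half of the current variance (Theorem 3.2). This holds uniformly over bandwidths with $h\to0$ and $h^2\log T\to\infty$. The same estimator evaluated at $\sqrt2\,x$ is consistent (Corollary 4.1).

Local averaging is known to fail in some infinite-dimensional spaces. The examples in [8–11] use measures or responses constructed for that purpose, whereas here both are dictated by a standard model. Small balls with random centers were studied for Gaussian measures by Dereich [12] and by Dereich and Lifshits [13]. The idea that the best matches of a random signal are atypical is known in lossy compression as the favorite type phenomenon [14]. The preference of nearest neighbors for low-variance populations in high dimension appears in [15].

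For Brownian curves with a constant random scale, the factor $1/2$ can be read from the classical Laplace transform of a Gaussian quadratic form. Our problem requires two further arguments. First, the variance is a random path correlated with the price, so no such formula is available. We obtain matching small ball bounds by completing the square, as in linear-quadratic control. Second, the forecast depends on the variance at a single instant, which the small ball exponent does not detect. We reach that instant by a contraction argument over shrinking time scales, in the spirit of turnpike theorems [16].

Section 2 introduces the model and the class of regular curves. Section 3 gives the estimator, the assumptions and the main theorems. Section 4 treats Value-at-Risk, and Section 5 concludes. The lemmas are proved in Appendix A.

**Notation.** The norm of $L^2[0,1]$ is $\|\cdot\|$, the length of an interval $I$ is $|I|$, and $\Phi$ is the standard normal cumulative distribution function (CDF). We write $a\wedge b=\min\{a,b\}$. Positive constants $c,C$ may change from line to line. Integrals without a differential are taken with respect to time.

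## 2. Preliminaries

### 2.1. Time-varying stochastic volatility

Let $W$ and $B$ be independent Brownian motions with respect to a filtration $(\mathcal F_s)$. The cumulative return $Z$ and the spot variance $V$ solve, for $0\le s\le T+1$,

$$
\begin{aligned}
dZ_s&=\mu(s/T,V_s)\,ds+\sqrt{V_s}\,dW_s,\\
dV_s&=b(s/T,V_s)\,ds+\sigma(s/T,V_s)\,dW_s+\tilde\sigma(s/T,V_s)\,dB_s .
\end{aligned}\tag{2.1}
$$

The coefficients depend on rescaled time, as in the locally stationary framework [17], and $\sigma$ produces the leverage effect. The record is segmented as in [1, Section 5], with each curve started at zero. For $t=1,\dots,T$, $s\in[0,1]$ and a fixed horizon $r\in(0,1]$, let

$$
X_{t,T}(s)=Z_{t-1+s}-Z_{t-1},\qquad V_{t,T}(s)=V_{t-1+s},\qquad Y_{t,T}=Z_{t+r}-Z_t .
$$

Let $G_u(\cdot|w)$ be the CDF of $Z_r-Z_0$ when the coefficients are frozen at rescaled time $u$ and $V_0=w$. Its $\alpha$-quantile is denoted by $q_\alpha(u,w)$.

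### 2.2. Regular curves

For a continuous function $x$ on $[0,1]$ and an integer $a\ge1$, set

$$
\bar x_a(s)=a\int_s^1e^{-a(s'-s)}x(s')\,ds'+e^{-a(1-s)}x(1),\qquad \psi_a=\bar x_a-x .
$$

**Definition 2.1.** *For $M\ge1$, let $S_M$ be the set of pairs $(x,v)$ of functions on $[0,1]$ such that $x(0)=0$, $1/M\le v\le M$,*

$$
|x(s)-x(s')|+|v(s)-v(s')|\le M|s-s'|^{9/20},
$$

*and, for all integers $a\ge1$ and intervals $I\subset[0,1]$ with $|I|\ge a^{-3/4}$,*

$$
\Big|2a\int_I\psi_a^2-\int_Iv\Big|\le Ma^{-1/20}|I| .\tag{2.2}
$$

*We then call $x$ a regular curve with spot variance $v$.*

By (2.2), $x$ determines $v$. Lemma 3.1 shows that the observed curves are almost surely regular. If $(x,v)\in S_M$, then $(\sqrt2x,2v)\in S_{2M}$ and

$$
\bar x_a'=a\psi_a,\qquad |\psi_a|\le Ma^{-9/20}.\tag{2.3}
$$

### 2.3. Small ball probability

The cost for a curve of variance $w$ to follow a curve of variance $v$ will be measured by

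$$
j(w,v)=\frac{\sqrt w}2+\frac v{4\sqrt w}=\sqrt{v/2}+\frac{(\sqrt w-\sqrt{v/2})^2}{2\sqrt w}.
$$

The first term pays for suppressing the curve's own noise, and the second for imitating the noise of the target. The minimum is at $w=v/2$. With $N_M=\sqrt M+1$, there are $c_M,C_M>0$ such that, for $v\in[1/M,M]$,

$$
\begin{aligned}
j(w,v)\wedge N_M&\ge\sqrt{v/2}+c_M(|w-v/2|\wedge1)^2, && w>0,\\
j(w,v)&\le\sqrt{v/2}+C_M(w-v/2)^2, && w\in[1/(4M),M].
\end{aligned}\tag{2.4}
$$

For variance curves $v,\tilde v$, define

$$
\Theta(v)=\frac14\Big(\int_0^1\sqrt v\Big)^2,\qquad d_*(v,\tilde v)=|v(1)-\tilde v(1)|+\int_0^1(|v-\tilde v|\wedge1).
$$

## 3. Limit of the Nadaraya-Watson estimator

**Definition 3.1** ([1], with the $L^2$ distance). *The NW estimators of the conditional CDF and of the conditional quantile are*

$$
\hat F_t(y|x)=\frac{\sum_{i=1}^TK_1\big(\frac{t-i}{Th}\big)K_2\big(\frac{\|X_{i,T}-x\|}h\big)H\big(\frac{y-Y_{i,T}}h\big)}{\sum_{i=1}^TK_1\big(\frac{t-i}{Th}\big)K_2\big(\frac{\|X_{i,T}-x\|}h\big)},\qquad \hat q_{\alpha,t}(x)=\inf\{y:\hat F_t(y|x)\ge\alpha\}.
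$$

*Both are set to zero if the denominator vanishes.*

### 3.1. Assumptions

**Assumption 3.1** (Coefficients). *The functions $\mu,b,\sigma,\tilde\sigma$ are continuous on $[0,2]\times(0,\infty)$ and locally Lipschitz in the second variable, uniformly in the first. Moreover, $\tilde\sigma>0$ and*

$$
|\mu(u,w)|\le C(1+\sqrt w),\qquad |b(u,w)|+|\sigma(u,w)|+\tilde\sigma(u,w)\le C(1+w).
$$

**Assumption 3.2** (Mean reversion). *There is a $C^2$ function $U\ge1$ on $(0,\infty)$, tending to infinity at $0$ and at $\infty$, such that $\sup_T\mathbb E[U(V_0)]<\infty$ and*

$$
bU'+\tfrac12(\sigma^2+\tilde\sigma^2)U''\le C-cU\quad\text{on }[0,2]\times(0,\infty).
$$

**Assumption 3.3** (Kernel functions). *$K_1$ is a Lipschitz probability density supported in $[-C_1,C_1]$. $K_2$ is Lipschitz, nonincreasing, positive on $[0,1)$ and zero on $[1,\infty)$. $H$ is a CDF.*

**Assumption 3.4** (Bandwidth). *The bandwidth ranges over $[h_T^-,h_T^+]$, where $h_T^+\to0$ and $(h_T^-)^2\log T\to\infty$.*

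The kernel $K_1$ may be one-sided, in which case only past data are used.

Assumption 3.2 keeps $V$ in $(0,\infty)$. While $V$ stays in a compact set, the frozen model coincides with a uniformly elliptic diffusion with bounded Lipschitz coefficients. Such a diffusion has transition densities [19] and full support in path space [20]. Hence $G_u(\cdot|w)$ is continuous and strictly increasing.

By continuous dependence of solutions on their coefficients and initial values, $G_u(y|w)$ is jointly continuous. For the same reason, the CDF of $Y_{t,T}$ given $V_t=w$ is $G_{t/T}(\cdot|w)+o(1)$, uniformly in $t$ and in $w$ in compact sets. The curve $X_{t,T}$ determines $V_t$ through its quadratic variation. The Markov property and Lemma 3.1 below therefore show that the true conditional CDF satisfies

$$
\sup_y\big|\mathbb P(Y_{t,T}\le y\,|\,X_{t,T})-G_{t/T}(y|V_t)\big|=o_{\mathbb P}(1).\tag{3.1}
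$$

### 3.2. Uniform convergence

The first theorem describes the curves to which the estimator gives weight.

**Theorem 3.1** (Half-variance law). *Let Assumptions 3.1 and 3.2 hold, and fix $M\ge1$ and $\varepsilon>0$. As $h\to0$, uniformly in $T$, in $t\le T$ and in $(x,v)\in S_M$,*

$$
h^2\log\mathbb P(\|X_{t,T}-x\|<h)\to-\Theta(v)
$$

*and*

$$
\mathbb P\big(d_*(V_{t,T},v/2)>\varepsilon\ \big|\ \|X_{t,T}-x\|<h\big)\to0 .
$$

The second theorem identifies the limit of the estimator. It should be compared with (3.1).

**Theorem 3.2.** *Let Assumptions 3.1–3.4 hold, and fix $M\ge1$ and $\alpha\in(0,1)$. Then, as $T\to\infty$,*

$$
\sup\,\sup_{y\in\mathbb R}\Big|\hat F_t(y|x)-G_{t/T}\Big(y\,\Big|\,\frac{v(1)}2\Big)\Big|=o_{\mathbb P}(1),\qquad
\sup\Big|\hat q_{\alpha,t}(x)-q_\alpha\Big(\frac tT,\frac{v(1)}2\Big)\Big|=o_{\mathbb P}(1),
$$

*where the unmarked suprema are over $(x,v)\in S_M$, $h\in[h_T^-,h_T^+]$ and $t/T\in[C_1h,1-C_1h]$.*

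The proofs rest on three lemmas, each of which holds under Assumptions 3.1 and 3.2.

**Lemma 3.1.** *(i) $\sup_{t,T}\mathbb P((X_{t,T},V_{t,T})\notin S_M)\to0$ as $M\to\infty$.*

*(ii) There are a compact $\mathcal K_0\subset(0,\infty)$ and $c_0>0$ with the following property. With probability tending to one, every run of $n\ge\sqrt T$ consecutive integers in $[0,T]$ contains at least $c_0n$ indices $i$ with $V_i\in\mathcal K_0$.*

**Lemma 3.2.** *Fix $M$, $\varepsilon>0$ and a compact $\mathcal K\subset(0,\infty)$. There is $h_0>0$ such that, for $h\le h_0$, all $t\le T$ and all $(x,v)\in S_M$,*

$$
\mathbb 1_{\{V_{t-1}\in\mathcal K\}}\,e^{-(\Theta(v)+\varepsilon)/h^2}\le\mathbb P(\|X_{t,T}-x\|<h\,|\,\mathcal F_{t-1})\le e^{-(\Theta(v)-\varepsilon)/h^2}.
$$

**Lemma 3.3.** *Fix $M$ and $\varepsilon>0$. There are $\gamma,h_0>0$ such that, for $h\le h_0$, all $t\le T$ and all $(x,v)\in S_M$,*

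$$
\mathbb P\big(\|X_{t,T}-x\|<h,\ d_*(V_{t,T},v/2)>\varepsilon\,\big|\,\mathcal F_{t-1}\big)\le\varepsilon\,\mathbb P(\|X_{t,T}-x\|<h\,|\,\mathcal F_{t-1})+e^{-(\Theta(v)+\gamma)/h^2}.
$$

*Proof of Theorem 3.1.* By Lemma 3.1(i), some compact $\mathcal K$ satisfies $\mathbb P(V_{t-1}\in\mathcal K)\ge1/2$ for all $t,T$. Taking expectations in Lemma 3.2 gives the first assertion. Taking expectations in Lemma 3.3, applied with any $\varepsilon'<\varepsilon$, bounds the conditional probability by $\varepsilon'+o(1)$. ∎

*Proof of Theorem 3.2.* Let $f$ be Lipschitz with $|f|\le1$. Put $\Gamma(u,w)=\int f\,dG_u(\cdot|w)$ and

$$
A_f=\sum_{i=1}^TK_1\Big(\frac{t-i}{Th}\Big)K_2\Big(\frac{\|X_{i,T}-x\|}h\Big)f(Y_{i,T}).
$$

Let $\bar A_f$ be the same sum with the $i$th term replaced by its conditional expectation given $\mathcal F_{i-1}$. The denominator of the estimator is $A_1$.

*Step 1: the stochastic term.* The $i$th term is bounded and $\mathcal F_{i+1}$-measurable. Azuma's inequality, applied separately to even and odd $i$, gives

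$$
\mathbb P(|A_f-\bar A_f|>T^{4/5})\le4\exp(-cT^{3/5}).
$$

A Hölder ball of exponent $9/20$ has a uniform $\rho$-net of cardinality at most $\exp(C\rho^{-20/9})$ [21, Theorem 2.7.1]. Take $\rho=T^{-1/5}$, and a grid of the same mesh for $h$. Each summand is Lipschitz in $(x,h)$ with constant $\mathcal O(1/h_T^-)=o(\log T)$. A union bound over the net, the grid and $t$ gives

$$
\sup|A_f-\bar A_f|=\mathcal O_{\mathbb P}(T^{4/5}\log T).\tag{3.2}
$$

*Step 2: the denominator.* Fix $\varepsilon<1/(4M)$ and take $\gamma$ from Lemma 3.3. The kernel $K_2$ is bounded below on $[0,1-\theta]$ for each $\theta\in(0,1)$. Choose $\theta$ small, apply Lemma 3.2 with radius $(1-\theta)h$, and use Lemma 3.1(ii). With probability tending to one, uniformly,

$$
\bar A_1\ge c\,Th\,e^{-(\Theta(v)+\gamma/2)/h^2}\ge T^{1-o(1)}.\tag{3.3}
$$

The last inequality uses $\Theta(v)\le M/4$ and Assumption 3.4.

*Step 3: the bias.* On $\{d_*(V_{i,T},v/2)\le\varepsilon\}$, and for $|i-t|\le C_1Th$,

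$$
\big|\mathbb E[f(Y_{i,T})|\mathcal F_i]-\Gamma(t/T,v(1)/2)\big|\le\omega(\varepsilon)+o(1),
$$

where $\omega$ is a modulus of continuity of $\Gamma$ on $[0,1]\times[1/(4M),M]$. Since $K_2(z)=\int_0^1\mathbb 1_{\{z<\rho\}}(-K_2'(\rho))\,d\rho$, Lemma 3.3 with the radii $\rho h$ gives

$$
|\bar A_f-\Gamma(t/T,v(1)/2)\bar A_1|\le(\omega(\varepsilon)+2\varepsilon+o(1))\bar A_1+CTh\,e^{-(\Theta(v)+\gamma)/h^2}.
$$

Combine this with (3.2) and (3.3), and let $\varepsilon\to0$. It follows that

$$
\sup|A_f/A_1-\Gamma(t/T,v(1)/2)|=o_{\mathbb P}(1).
$$

The CDFs $G_u(\cdot|w)$, with $(u,w)$ in a compact set, are tight and equicontinuous. To any given accuracy, the indicators of half-lines can thus be bracketed by finitely many Lipschitz functions. Hence the weighted empirical CDF of the responses converges uniformly. Its convolution with $H(\cdot/h)$ is $\hat F_t(\cdot|x)$, which has the same limit because $h_T^+\to0$. The quantiles converge because $G_u(y|w)$ is jointly continuous and strictly increasing in $y$. ∎

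**Remark 3.1.** These models lie outside the hypotheses of [1, Theorem 3.1]. The conditional CDF is in general not continuous in $L^2$. In addition, the exponent $\Theta(v)$ depends on the center, so the small ball probability does not factorize as $\phi(h)f_1(x)$.

### 3.3. Bandwidth selection

Theorem 3.2 is uniform in $h$. It therefore holds for every data-driven bandwidth in $[h_T^-,h_T^+]$, including leave-one-out cross-validation over that range.

The condition $h^2\log T\to\infty$ is needed for the denominator to be positive at every fixed regular curve. Indeed, suppose that $h\to0$ and $h^2\log T\le\Theta(v)-2\varepsilon$ along a subsequence. By Lemma 3.2, the expected number of sample curves within distance $h$ of $x$ is then at most $e^{-\varepsilon/h^2}\to0$. Finally, $\Theta$ is unbounded on regular curves.

## 4. Application to Value-at-Risk

The estimator is now evaluated at the observed curve.

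**Corollary 4.1.** *Let Assumptions 3.1–3.4 hold, let $\alpha\in(0,1)$ and $t/T\to u\in(0,1)$, and let the bandwidth be any random element of $[h_T^-,h_T^+]$. The true conditional quantile of $Y_{t,T}$ given $X_{t,T}$ is $q_\alpha(u,V_t)+o_{\mathbb P}(1)$, while*

$$
\hat q_{\alpha,t}(X_{t,T})=q_\alpha(u,V_t/2)+o_{\mathbb P}(1),\qquad
\hat q_{\alpha,t}(\sqrt2X_{t,T})=q_\alpha(u,V_t)+o_{\mathbb P}(1).
$$

*Moreover,*

$$
\lim_{r\downarrow0}\limsup_{T\to\infty}\Big|\mathbb P\big(Y_{t,T}\le\hat q_{\alpha,t}(X_{t,T})\big)-\Phi\Big(\frac{\Phi^{-1}(\alpha)}{\sqrt2}\Big)\Big|=0 .
$$

*Proof.* The three quantile expansions follow from (3.1), Theorem 3.2, Lemma 3.1(i) and the scaling property of $S_M$. By equicontinuity, the probability in the last display equals $\mathbb E[G_u(q_\alpha(u,V_t/2)|V_t)]+o(1)$.

As $r\downarrow0$, the normalized return $(Z_r-Z_0)/\sqrt r$ of the frozen model differs from $\sqrt w\,W_r/\sqrt r$ by a term that tends to zero in probability, locally uniformly in $w$. Hence $G_u(\sqrt r z|w)\to\Phi(z/\sqrt w)$ and $q_\alpha(u,w/2)/\sqrt r\to\sqrt{w/2}\,\Phi^{-1}(\alpha)$, locally uniformly. Tightness of $\log V_t$ completes the proof. ∎

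The limiting exceedance probability is approximately $0.050$ for $\alpha=0.01$, and $0.122$ for $\alpha=0.05$.

**Example 4.1** (Time-varying Heston model). Let $\mu=\mu(u)$ and

$$
b=\kappa(u)(\bar v(u)-w),\qquad\sigma=\rho(u)\varsigma(u)\sqrt w,\qquad\tilde\sigma=\sqrt{1-\rho(u)^2}\,\varsigma(u)\sqrt w .
$$

Suppose that the parameters are continuous, with $\kappa,\varsigma>0$, $|\rho|<1$ and $2\kappa\bar v>\varsigma^2$. Then Assumption 3.1 holds. The generator maps $w^{-p}$ to

$$
-p\big(\kappa\bar v-\tfrac12(p+1)\varsigma^2\big)w^{-p-1}+p\kappa w^{-p}.
$$

Thus Assumption 3.2 holds with $U(w)=w+w^{-p}$ for small $p>0$, provided that $\mathbb E[U(V_0)]$ is bounded. The variance of $G_u(\cdot|w)$ is $\bar vr+(w-\bar v)(1-e^{-\kappa r})/\kappa$, which is strictly increasing in $w$. The NW conditional CDF is therefore inconsistent at every regular curve and for every horizon $r\in(0,1]$.

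## 5. Conclusion

For the stochastic volatility diffusions considered here, the functional NW estimator with the $L^2$ distance estimates the predictive law at half of the current variance. The factor does not depend on the kernels, the drift, the leverage or the variance dynamics, and rescaling the query curve removes it. The results are asymptotic and assume continuously observed curves. They give no rate of convergence and do not cover jumps or other distances.

## References

[1] J. N. Tinio. Nonparametric conditional quantile estimation for locally stationary functional time series: applications in financial and economic modeling. *Eur. J. Pure Appl. Math.*, 19(1):7269, 2026.

[2] F. Ferraty and P. Vieu. *Nonparametric Functional Data Analysis.* Springer, 2006.

[3] F. Ferraty, A. Rabhi, and P. Vieu. Conditional quantiles for dependent functional data with application to the climatic El Niño phenomenon. *Sankhyā*, 67:378–398, 2005.

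[4] D. Kurisu. Nonparametric regression for locally stationary functional time series. *Electron. J. Stat.*, 16:3973–3995, 2022.

[5] J. N. G. Tinio, M. Z. Alaya, and S. Bouzebda. Bounds in Wasserstein distance for locally stationary functional time series. arXiv:2504.06453, 2025.

[6] F. Ferraty and A. Quintela-del-Río. Conditional VaR and expected shortfall: a new functional approach. *Econometric Reviews*, 35:263–292, 2016.

[7] M. Chaouch and A. A. Bouchentouf. Conditional extreme market risk forecasting from intraday return curves. arXiv:2611.38974, 2026.

[8] D. Preiss. Gaussian measures and the density theorem. *Comment. Math. Univ. Carolin.*, 22:181–193, 1981.

[9] D. Preiss, E. Riss, and J. Tišer. A set of positive Gaussian measure with uniformly zero density everywhere. *J. Eur. Math. Soc.*, 23:2439–2466, 2021.

[10] F. Cérou and A. Guyader. Nearest neighbor classification in infinite dimension. *ESAIM Probab. Stat.*, 10:340–355, 2006.

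[11] L. Györfi, V. G. Pestov, H. Walk, and R. Weiss. On $k$-nearest-neighbor regression in metric spaces. arXiv:2610.41896, 2026.

[12] S. Dereich. Small ball probabilities around random centers of Gaussian measures and applications to quantization. *J. Theoret. Probab.*, 16:427–449, 2003.

[13] S. Dereich and M. A. Lifshits. Probabilities of randomly centered small balls and quantization in Banach spaces. *Ann. Probab.*, 33:1397–1421, 2005.

[14] R. Zamir and K. Rose. Natural type selection in adaptive lossy compression. *IEEE Trans. Inform. Theory*, 47:99–111, 2001.

[15] P. Hall, J. S. Marron, and A. Neeman. Geometric representation of high dimension, low sample size data. *J. R. Stat. Soc. Ser. B*, 67:427–444, 2005.

[16] E. Trélat and E. Zuazua. The turnpike property in finite-dimensional nonlinear optimal control. *J. Differential Equations*, 258:81–114, 2015.

[17] R. Dahlhaus. Fitting time series models to nonstationary processes. *Ann. Statist.*, 25:1–37, 1997.

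[18] S. L. Heston. A closed-form solution for options with stochastic volatility with applications to bond and currency options. *Rev. Financ. Stud.*, 6:327–343, 1993.

[19] A. Friedman. *Stochastic Differential Equations and Applications*, Vol. 1. Academic Press, 1975.

[20] D. W. Stroock and S. R. S. Varadhan. On the support of diffusion processes with applications to the strong maximum principle. In *Proc. Sixth Berkeley Symp.*, Vol. 3, pages 333–359, 1972.

[21] A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes.* Springer, 1996.

## A. Proofs of the main results

### A.1. Proof of Lemma 3.1

Itô's formula and Assumption 3.2 give $\mathbb E[U(V_{i+1})|\mathcal F_i]\le e^{-c}U(V_i)+C/c$. Hence $\mathbb E[U(V_i)]$ is bounded in $i$ and $T$. For a large sublevel set $\mathcal K_0$ of $U$ and some $C'>0$,

$$
\mathbb E[U(V_{i+1})|\mathcal F_i]\le U(V_i)\exp\big(-c/2+C'\mathbb 1_{\{V_i\in\mathcal K_0\}}\big).
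$$

Since $U\ge1$, iteration and Markov's inequality show that a given run of length $n$ contains fewer than $cn/(4C')$ visits to $\mathcal K_0$ with probability $\mathcal O(e^{-cn/4})$. A union bound proves (ii).

For (i), note that $U(V_s)+C(t-s)$ is a nonnegative supermartingale on $[t-1,t]$. Thus $\sup_s|\log V_{t,T}(s)|$ is tight, uniformly in $t,T$. After stopping $V$ on leaving a compact set, we may suppose that $V$ and all coefficients are bounded. Write $(X,V)$ for $(X_{t,T},V_{t,T})$. By Kolmogorov's criterion, their Hölder constants of order $9/20$ are uniformly tight. The $\mathcal O$-terms below may depend on these constants.

Integration by parts gives $\psi_a(s)=\int_s^1e^{-a(y-s)}dX_y$. The drift contributes $\mathcal O(1/a)$ to $\psi_a$, and hence $\mathcal O(a^{-9/20}|I|)$ to $2a\int_I\psi_a^2$. We may therefore omit it. Itô's formula and the stochastic Fubini theorem give

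$$
2a\int_I\psi_a^2=2a\int_I\int_s^1e^{-2a(y-s)}V_y\,dy\,ds+4a\int_0^1\int_0^y\kappa_I(y,y')\,dX_{y'}\,dX_y,
$$

where $\kappa_I(y,y')=\int_I\mathbb 1_{\{s\le y\wedge y'\}}e^{-a(y+y'-2s)}ds$. The first term equals $\int_IV+\mathcal O(a^{-9/20}|I|+1/a)$.

We have $0\le\kappa_I\le1/(2a)$ and $\iint\kappa_I\le|I|/a^2$, so $\iint\kappa_I^2\le|I|/(2a^3)$. Apply the Burkholder-Davis-Gundy and Minkowski inequalities twice. For $|I|\ge a^{-3/4}$, the $L_{80}$ norm of the second term is at most

$$
C(|I|/a)^{1/2}\le Ca^{-1/8}|I| .
$$

Its absolute value therefore exceeds $M'a^{-1/20}|I|$ with probability at most $C(M')^{-80}a^{-6}$. There are at most $a^2$ intervals with endpoints in $a^{-1}\mathbb Z$. The sum over these intervals and over $a$ is $\mathcal O((M')^{-80})$.

Finally, enlarging an arbitrary $I$ to a grid interval changes the expression in (2.2) by $\mathcal O(a^{-9/10})=\mathcal O(a^{-3/20}|I|)$, by (2.3). This proves (i). ∎

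### A.2. Two local small ball bounds

Fix $(x,v)\in S_M$ and a period $t$, and shift time so that this period is $[0,1]$. Write $X_s,V_s$ for the two curves, $\mu_s,b_s,\sigma_s,\tilde\sigma_s$ for the coefficients along them, and $\xi=X-x$. Let $\mathbb P_s$ be the law of the diffusion started at time $s<1$ from a given state $(X_s,V_s)$. Put

$$
\tau=1-s,\qquad\mathcal B_R=\Big\{\int_s^1\xi^2<R\Big\},\qquad R>0 .
$$

Constants may depend on $M$ and on the model. They never depend on $t$, $T$, $(x,v)$, $s$ or the initial state.

For $m>0$, the Itô process $\log(V+m)$ has bounded coefficients. By the exponential martingale inequality, for each $\delta>0$ there is $c=c(m,\delta)$ such that

$$
\mathbb P_s\Big(\sup_{s\le s'\le s+\ell}\Big|\log\frac{V_{s'}+m}{V_s+m}\Big|>\delta\Big)\le2e^{-c/\ell},\qquad0<\ell\le\tau.\tag{A.1}
$$

**Lemma A.1.** *Given $\varepsilon,N>0$, there is $\eta>0$ such that, if $R\le\eta\tau^{5/2}$ and $J\ge\varepsilon\tau$, then*

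$$
\mathbb P_s\Big(\mathcal B_R,\ \int_s^1(j(V,v)\wedge N)\ge J+\varepsilon\tau\Big)\le\exp\Big(-\frac{J^2}{2R}\Big).
$$

**Lemma A.2.** *For each compact $\mathcal K\subset(0,\infty)$, there is a constant $C_{\mathcal K}$ with the following property. Given $\varepsilon,A>0$, there is $\eta>0$ such that, if $R\le\eta\tau^{5/2}$, $\xi_s^2\le\eta\tau$, and $g:[s,1]\to\mathcal K$ is Lipschitz with $g(s)=V_s$ and $|g'|\le A/\tau$, then*

$$
\mathbb P_s(\mathcal B_R)\ge\exp\Big(-\frac{J^2}{2R}-C_{\mathcal K}\int_s^1(g')^2\Big),\qquad J=\int_s^1j(g,v)+\varepsilon\tau .
$$

It will be essential that $C_{\mathcal K}$ does not depend on $\varepsilon$.

In both proofs, we set $k=J/R$. Since $J/\tau$ is bounded below, $k\to\infty$ and $k^{2/3}\tau\to\infty$ as $\eta\to0$. We divide $[s,1]$ into blocks $I=[s_0,s_1]$ of length $\ell\in[k^{-2/3},2k^{-2/3}]$. On a block, the diffusion is started at $s_0$, and we write

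$$
S=\int_I\xi^2,\qquad L(\varphi)=\int_I\varphi\,dW-\frac12\int_I\varphi^2 .
$$

Note that $\mathbb E[e^{L(\varphi)}]\le1$ for every continuous adapted $\varphi$.

Let $a\ge1$ be an integer and let $\chi:I\to[0,1]$ be Lipschitz. Put

$$
w=a^2/k^2,\qquad p=\chi k/\sqrt w,\qquad D=X-\bar x_a,\qquad\varphi=-pD\sqrt V .
$$

Then $\xi=D+\psi_a$ and $dD=(\mu-a\psi_a)\,ds+\sqrt V\,dW$. Itô's formula for $pD^2/2$ yields

$$
\begin{aligned}
L(\varphi)+\frac{k^2}2S={}&-\Big[\frac{pD^2}2\Big]_{s_0}^{s_1}+\int_I\Big(\frac{k^2\psi_a^2}2+\frac{pV}2\Big)\\
&+\int_I\Big\{\frac{k^2}2\Big(1+\frac{\chi'}a-\frac{\chi^2V}w\Big)D^2+\big(k^2(1-\chi)\psi_a+p\mu\big)D\Big\}.
\end{aligned}\tag{A.2}
$$

*Proof of Lemma A.1.*

*Step 1: a pathwise inequality.* We show that, given $\varepsilon,N$, there are $\delta,m>0$ such that, for large $k$ and a suitable $\varphi$,

$$
L(\varphi)+\frac{k^2}2S\ge k\int_I(j(V,v)\wedge N)-\varepsilon k\ell\quad\text{on }\ \mathcal G=\Big\{\sup_I\Big|\log\frac{V+m}{V_{s_0}+m}\Big|\le\delta\Big\}.\tag{A.3}
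$$

For later use, this step allows any $\ell\in[\frac12k^{-2/3},4k^{-2/3}]$.

Take $\delta=\min\{\varepsilon/(8N),1/10\}$. Choose $m$ so small that

$$
\frac{z/2+v/4}{\sqrt{z+m}}\ge(1-\delta)(j(z,v)\wedge N)\qquad\text{for all }z>0,\ v\ge1/M .
$$

This holds for $z\ge m/\delta$ by direct comparison. For $z<m/\delta$, the left side exceeds $N$ once $m$ is small.

In (A.2), take $a=\lceil ke^\delta\sqrt{V_{s_0}+m}\,\rceil\ge k\sqrt m$ and $\chi(s')=\min\{1,\delta a(s_1-s')/4\}$. The boundary term is then nonnegative. On $\mathcal G$, for large $k$,

$$
e^\delta(V+m)\le w\le e^{4\delta}(V+m),\qquad1+\chi'/a-\chi^2V/w\ge\delta/4 .
$$

Completing the square in $D$ bounds the last integral in (A.2) from below by

$$
-\frac4\delta\int_I\big(k^2(1-\chi)^2\psi_a^2+\mu^2/w\big)\ge-Ck^{1/10}.
$$

Here we used (2.3), the growth bound on $\mu$, and the fact that $\chi<1$ only on an interval of length $4/(\delta a)=\mathcal O(1/k)$.

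The interval $I^\circ=\{\chi=1\}$ has length at least $a^{-3/4}$ for large $k$. By (2.2),

$$
\int_I\Big(\frac{k^2\psi_a^2}2+\frac{pV}2\Big)\ge(1-\delta)k\int_{I^\circ}\frac{V/2+v/4}{\sqrt w}\ge(1-4\delta)k\int_I(j(V,v)\wedge N)-C .
$$

Since $k\ell\ge k^{1/3}/2$, inequality (A.3) follows.

*Step 2: iteration.* Apply (A.3) with $\varepsilon/2$, and use (A.1) outside $\mathcal G$. For every initial state and large $k$,

$$
\mathbb E_{s_0}\exp\Big(-\frac{k^2}2S+k\int_I(j(V,v)\wedge N)\Big)\le e^{\varepsilon k\ell/2}+2e^{Nk\ell-c/\ell}\le e^{\varepsilon k\ell}.
$$

By the Markov property, the corresponding expectation over $[s,1]$ is at most $e^{\varepsilon k\tau}$. Markov's inequality bounds the required probability by $\exp(k^2R/2-kJ)=\exp(-J^2/(2R))$. ∎

*Proof of Lemma A.2.* Let $\mathcal K'\subset(0,\infty)$ be a compact neighborhood of $\mathcal K$. In this proof, $c$ and $C$ depend only on $\mathcal K'$, $M$ and the model. We fix small numbers $\theta,\gamma,\delta\in(0,1/10)$, in this order. The notation $o(1)$ refers to $\eta\to0$.

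Consider a block on which $V_{s_0}$ is within $k^{-1/4}$ of $\mathcal K$ and $\xi_{s_0}=o(1)$. Let $\Delta=o(1)$ be a prescribed increment of the variance, and set $j_0=j(V_{s_0},v(s_0))$. We claim that, with $\epsilon_I=C(\theta\ell+\xi_{s_0}^2/\theta)$,

$$
\begin{aligned}
\mathbb P_{s_0}\Big(kS\le\ell j_0+\epsilon_I,\ \ |\xi_{s_1}|\le k^{-2/5},\ \ &|V_{s_1}-V_{s_0}-\Delta|\le k^{-1/4}\Big)\\
&\ge\exp\Big(-\frac k2(\ell j_0+\epsilon_I)-\frac{C\Delta^2}\ell\Big).
\end{aligned}\tag{A.4}
$$

*Step 1: a change of measure.* In (A.2), take $\chi=1$ and $a=\lfloor k\sqrt{(1-2\gamma)V_{s_0}}\rfloor$. Let $\nu$ be the first time at which $|V-V_{s_0}|=\delta$ or $|D|=1$, capped at $s_1$. For small $\delta$, we have $V\in\mathcal K'$ and $V\ge(1+\gamma)w$ up to $\nu$. Put $\lambda=\sigma/\sqrt V$, $\lambda_0=\lambda_{s_0}$ and

$$
\zeta=\frac1{\tilde\sigma}\Big(\frac{\Delta+\lambda_0\xi_{s_0}}\ell+(\lambda-\lambda_0)pDV\Big).
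$$

All integrals in Steps 1 and 2 are stopped at $\nu$. With $L=L(\varphi)$, define

$$
\frac{d\mathbb Q}{d\mathbb P_{s_0}}=\exp\Big(L+\int_I\zeta\,dB-\frac12\int_I\zeta^2\Big).
$$

The integrands are bounded, so Girsanov's theorem applies. Up to $\nu$, with $\mathbb Q$-Brownian motions $W^{\mathbb Q}$ and $B^{\mathbb Q}$,

$$
\begin{aligned}
dD&=(\mu-a\psi_a-pVD)\,ds+\sqrt V\,dW^{\mathbb Q},\\
dV&=\lambda_0\,dX+\ell^{-1}(\Delta+\lambda_0\xi_{s_0})\,ds+d\varrho,\\
d\varrho&=(b-\lambda_0\mu)\,ds+(\lambda-\lambda_0)\sqrt V\,dW^{\mathbb Q}+\tilde\sigma\,dB^{\mathbb Q},\qquad\varrho_{s_0}=0 .
\end{aligned}
$$

We have $\mathbb E_{\mathbb Q}[\sup\varrho^2]\le C\ell$. By (2.3), the drift of $D^2$ is at most $-ckD^2+Ck^{1/10}$. Since $D_{s_0}=o(1)$ and $k^{1/10}\ell=o(1)$, the supermartingale maximal inequality gives $\sup_{[s_0,\nu]}|D|=o_{\mathbb Q}(1)$. The equation for $V$ then gives $\sup_{[s_0,\nu]}|V-V_{s_0}|=o_{\mathbb Q}(1)$. Hence $\mathbb Q(\nu=s_1)\to1$.

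Itô's formula for $e^{ck(s'-s_0)}D_{s'}^2$ also gives

$$
\mathbb E_{\mathbb Q}[D_{s_1}^2\mathbb 1_{\{\nu=s_1\}}]\le e^{-ck\ell}+Ck^{-9/10}.
$$

On $\{\nu=s_1\}$,

$$
V_{s_1}-V_{s_0}-\Delta=\lambda_0\big(\xi_{s_1}+x(s_1)-x(s_0)\big)+\varrho_{s_1},
$$

and $|x(s_1)-x(s_0)|\le Ck^{-3/10}$. Thus the last two conditions in (A.4) hold with $\mathbb Q$-probability tending to one.

*Step 2: the squared distance and the likelihood ratio.* For $\gamma$ and $\delta$ small in terms of $\theta$, formulas (A.2), (2.2) and (2.3) give, on $\{\nu=s_1\}$,

$$
L+\frac{k^2}2S+\frac{\gamma k^2}4\int_ID^2\le k\ell(j_0+\theta^2)+Ck\xi_{s_0}^2 .\tag{A.5}
$$

Here we used $p\mu D\le\gamma k^2D^2/4+\mu^2/(\gamma w)$ and $pD_{s_0}^2\le Ck\xi_{s_0}^2+Ck^{1/10}$.

Let $k_\pm=(1\pm\theta)k$. Apply (A.3) with $k_\pm$, with accuracy $\theta^2/4$, and with $N$ exceeding the values of $j$ on $\mathcal K'\times[1/M,M]$. After decreasing $\delta$, we obtain $L_\pm=L(\varphi_\pm)$ such that, on $\{\nu=s_1\}$,

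$$
L_\pm+\frac{k_\pm^2}2S\ge k_\pm\ell j_0-\theta^2k\ell .\tag{A.6}
$$

A product of stochastic exponentials driven by $W$ and by $B$ is a nonnegative local martingale. Therefore $\mathbb E_{\mathbb Q}[e^{L_\pm-L}]\le1$. By Markov's inequality, each of the three inequalities

$$
L_+\le L+3,\qquad L_-\le L+3,\qquad\int_I\zeta\,dB^{\mathbb Q}\le\frac12\int_I\zeta^2+3
$$

fails with $\mathbb Q$-probability at most $e^{-3}$. Let $\mathcal E$ be the event that all three hold, that $\nu=s_1$, and that the last two conditions in (A.4) hold. Then $\mathbb Q(\mathcal E)\ge1/2$ for small $\eta$.

On $\mathcal E$, subtract (A.5) from (A.6) and divide by $\theta k$. This gives

$$
\pm\big((1\pm\theta/2)kS-\ell j_0\big)\ge-3\theta\ell-C\xi_{s_0}^2/\theta,
$$

and hence

$$
|kS-\ell j_0|\le C(\theta\ell+\xi_{s_0}^2/\theta).\tag{A.7}
$$

The function $\sigma(u,z)/\sqrt z$ is uniformly continuous on $[0,2]\times\mathcal K'$, and $\tilde\sigma$ is bounded below there. For small $\delta$ and large $k$, it follows that

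$$
\int_I\zeta^2\le\frac{C\Delta^2}\ell+Ck\xi_{s_0}^2+\frac{\gamma k^2}4\int_ID^2 .
$$

Together with (A.5) and (A.7), this shows that, on $\mathcal E$,

$$
\log\frac{d\mathbb Q}{d\mathbb P_{s_0}}\le L+\int_I\zeta^2+3\le\frac k2\ell j_0+Ck\Big(\theta\ell+\frac{\xi_{s_0}^2}\theta\Big)+\frac{C\Delta^2}\ell .
$$

This bound, (A.7) and $\mathbb Q(\mathcal E)\ge1/2$ prove (A.4).

*Step 3: iteration.* Apply (A.4) to the successive blocks with $\Delta=g(s_1)-V_{s_0}$. If the events of the preceding blocks have occurred, then $|V_{s_0}-g(s_0)|\le k^{-1/4}$. Consequently,

$$
|\Delta|\le A\ell/\tau+k^{-1/4}=o(1),\qquad\Delta^2/\ell\le2\int_I(g')^2+2k^{1/6},\qquad\ell j_0=\int_Ij(g,v)+o(\ell).
$$

Moreover, $k^{1/6}=o(k\ell)$. On the first block $\xi_{s_0}^2\le\eta\tau$, and on every other block $\xi_{s_0}^2\le k^{-4/5}=o(\ell)$. Thus

$$
\sum_I(\ell j_0+\epsilon_I)\le\int_s^1j(g,v)+C\theta\tau+o(\tau).
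$$

Choose $\theta$ with $C\theta\le\varepsilon/2$. For small $\eta$, the intersection of the block events lies in $\{k\int_s^1\xi^2<J\}=\mathcal B_R$. By the Markov property, its probability is at least $\exp(-kJ/2-2C\int_s^1(g')^2)$. ∎

### A.3. Proof of Lemma 3.2

Take $s=0$, $R=h^2$ and $N=N_M$, and note that $\xi_0=0$. Put $J_v=\int_0^1\sqrt{v/2}$, so that $\Theta(v)=J_v^2/2$. By (2.4), $\int_0^1(j(V,v)\wedge N)\ge J_v$ always. Lemma A.1, with $J$ slightly smaller than $J_v$, gives the upper bound.

For the lower bound, let $g$ be piecewise linear on the grid $\{i/n\}$, with $g(0)=V_0\in\mathcal K$ and $g(i/n)=v(i/n)/2$ for $i\ge1$. Its values lie in a fixed compact set, and $\int_0^1j(g,v)\to J_v$ uniformly as $n\to\infty$. For fixed $n$, its slope is bounded independently of $h$. Lemma A.2 gives the lower bound. ∎

### A.4. Proof of Lemma 3.3

By (2.4) and Jensen's inequality, $\int_0^1(|V-v/2|\wedge1)\ge\delta'$ implies $\int_0^1(j(V,v)\wedge N_M)\ge J_v+c_M\delta'^2$. Lemma A.1 therefore provides, for each $\delta'>0$, a number $\gamma>0$ such that, for small $h$ and every $V_0$,

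$$
\mathbb P_0\Big(\|X-x\|<h,\ \int_0^1(|V-v/2|\wedge1)\ge\delta'\Big)\le e^{-(\Theta(v)+\gamma)/h^2}.\tag{A.8}
$$

It remains to control $V_1$. Put $w_*=v(1)/2$, $j_*=\sqrt{w_*}\ge(2M)^{-1/2}$ and $\mathcal K=[1/(4M),M]$. For $0<\delta\le1/(4M)$, call a time $s<1$ *$\delta$-good* if

$$
|V_s-w_*|\le\delta\qquad\text{and}\qquad\xi_s^2\le(1-s)^{3/2}.
$$

As $\tau\to0$, the bounds (2.4) hold on $[s,1]$ with $w_*$ and $j_*$ in place of $v/2$ and $\sqrt{v/2}$, up to a uniform error $o(1)$. Suppose that $s$ is $\delta$-good and that $R$ is at most a fixed multiple of $\tau^3$. Then the conditions on $R$ and $\xi_s$ in Lemmas A.1 and A.2 hold for small $\tau$.

*Step 1: a small radius forces another good time.* We show that there is $\Lambda\ge1$, independent of $\delta$, with the following property. If $s$ is $\delta$-good, $\tau$ is small in terms of $\delta$, and $R\le\tau^3/\Lambda$, then

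$$
\mathbb P_s\big(\text{there is no $\delta$-good time in }[s+\tau/2,s+3\tau/4]\ \big|\ \mathcal B_R\big)\le e^{-\delta^2/\tau}.\tag{A.9}
$$

On $\mathcal B_R$, the times in this window at which the condition on $\xi$ fails have measure at most $8R/\tau^{3/2}\le\tau/8$. If the window has no good time, then $|V-w_*|>\delta$ on a set of measure at least $\tau/8$. Put $c_1=c_M/32$. By (2.4) and Lemma A.1, the probability that this happens together with $\mathcal B_R$ is at most

$$
\exp\Big(-\frac{(j_*+2c_1\delta^2)^2\tau^2}{2R}\Big).
$$

Fix $\beta\in(0,1]$ with $C_M\beta\le c_1/2$. Let $g$ move linearly from $V_s$ to $w_*$ in time $\beta\tau$ and then remain constant. By (2.4) and Lemma A.2,

$$
\mathbb P_s(\mathcal B_R)\ge\exp\Big(-\frac{(j_*+c_1\delta^2)^2\tau^2}{2R}-\frac{C_{\mathcal K}\delta^2}{\beta\tau}\Big).
$$

The ratio of the two bounds is at most

$$
\exp\Big(-\frac{\delta^2}\tau\Big(j_*c_1\Lambda-\frac{C_{\mathcal K}}\beta\Big)\Big).
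$$

Choosing $\Lambda$ so that $(2M)^{-1/2}c_1\Lambda\ge1+C_{\mathcal K}/\beta$ proves (A.9).

*Step 2: a larger radius controls the final value.* Fix $\varepsilon\in(0,1)$. We show that there are $\delta,c>0$ such that, if $s$ is $\delta$-good, $\tau$ is small and $R>\tau^3/\Lambda$, then

$$
\mathbb P_s(|V_1-w_*|>\varepsilon\,|\,\mathcal B_R)\le3e^{-c/\tau}.\tag{A.10}
$$

Use Lemma A.2 with constant $g$, together with monotonicity in $R$. For each fixed $\Lambda'>0$ and small $\tau$, this gives

$$
\mathbb P_s(\mathcal B_R)\ge e^{-C_0\Lambda'/\tau}\qquad\text{if }R\ge\tau^3/\Lambda',\tag{A.11}
$$

where $C_0$ depends only on $M$.

For $\vartheta\in(0,1]$, let $\mathcal A_\vartheta$ be the event that $|V_1-w_*|>\varepsilon$ although $|V-w_*|\le\varepsilon/2$ at some time in $[1-\vartheta\tau,1]$. Apply the strong Markov property at the first such time, and then (A.1) with $m=1$. This gives $\mathbb P_s(\mathcal A_\vartheta)\le2e^{-c_\varepsilon/(\vartheta\tau)}$. Now choose

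$$
\Lambda_1=\min\Big\{\Lambda,\frac{c_\varepsilon}{2C_0}\Big\},\qquad\vartheta=\min\Big\{1,\frac{c_\varepsilon}{C_0\Lambda+1}\Big\},\qquad\gamma_1=\frac{c_M\vartheta\varepsilon^2}{16}.
$$

Then choose $\delta\le\min\{\varepsilon/2,1/(4M)\}$ with $C_M\delta^2\le\gamma_1/2$. This order is permitted because $\Lambda$ does not depend on $\delta$.

Suppose first that $R\ge\tau^3/\Lambda_1$. Since $s$ is good, the event $\{|V_1-w_*|>\varepsilon\}$ equals $\mathcal A_1$. By (A.11), its conditional probability is at most $2e^{-c_\varepsilon/(2\tau)}$.

Suppose next that $\tau^3/\Lambda<R<\tau^3/\Lambda_1$. By (A.11), $\mathbb P_s(\mathcal A_\vartheta|\mathcal B_R)\le2e^{-1/\tau}$. If $|V_1-w_*|>\varepsilon$ and $\mathcal A_\vartheta$ fails, then $|V-w_*|>\varepsilon/2$ throughout $[1-\vartheta\tau,1]$. By Lemma A.1, and by Lemma A.2 with constant $g$, the conditional probability of this event is at most

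$$
\exp\Big(-\frac{\big((j_*+2\gamma_1)^2-(j_*+\gamma_1)^2\big)\tau^2}{2R}\Big)\le e^{-j_*\gamma_1\Lambda_1/\tau}.
$$

This proves (A.10).

*Step 3: descent to the closing instant.* Keep $\varepsilon$ and $\delta$ from Step 2, and decrease $c$ so that $c\le\delta^2$. Choose $\tau_*>0$ so that (A.9) and (A.10) hold for $\tau\le\tau_*$, and so that

$$
M\tau_*^{9/20}\le\delta,\qquad\sum_{i\ge0}3e^{-c2^i/\tau_*}\le\varepsilon .
$$

Let $\mathcal B=\{\|X-x\|<h\}$ and $R(s)=h^2-\int_0^s\xi^2$. Let $\nu_0$ be the first $\delta$-good time in $[1-\tau_*,1-\tau_*/2]$, if there is one. When $\nu_i$ is defined, put $\tau_i=1-\nu_i$. If $0<R(\nu_i)\le\tau_i^3/\Lambda$, let $\nu_{i+1}$ be the first $\delta$-good time in $[\nu_i+\tau_i/2,\nu_i+3\tau_i/4]$, if there is one. In every other case, the construction stops. The $\nu_i$, set to infinity when undefined, are stopping times, and $\tau_i\le2^{-i}\tau_*$.

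On $\mathcal B$, we have $R(\nu_i)\ge R(1)>0$, so the construction stops after finitely many steps. Suppose that $\mathcal B$ occurs, that $\nu_0$ is defined, and that $|V_1-w_*|>\varepsilon$. At the last index $i$, one of two things happens:

1. $R(\nu_i)\le\tau_i^3/\Lambda$ and the event in (A.9) occurs; or
2. $R(\nu_i)>\tau_i^3/\Lambda$ and the event in (A.10) occurs.

Given $\mathcal F_{\nu_i}$, the event $\mathcal B$ is $\mathcal B_{R(\nu_i)}$. By the strong Markov property, the probability that $\mathcal B$ and one of these alternatives occur at index $i$ is at most $3e^{-c2^i/\tau_*}\mathbb P_0(\mathcal B)$. Summing over $i$ gives

$$
\mathbb P_0(\mathcal B,\ \nu_0<\infty,\ |V_1-w_*|>\varepsilon)\le\varepsilon\,\mathbb P_0(\mathcal B).\tag{A.12}
$$

Finally, on $\mathcal B$ and for small $h$, the condition on $\xi$ fails on a subset of $[1-\tau_*,1-\tau_*/2]$ of measure at most $\tau_*/4$. If $\nu_0=\infty$, then $|V-v/2|>\delta/2$ on a set of measure at least $\tau_*/4$. Hence $\int_0^1(|V-v/2|\wedge1)\ge\delta\tau_*/8$.

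Combining (A.12) with (A.8) for $\delta'=\min\{\varepsilon,\delta\tau_*/8\}$, we obtain

$$
\mathbb P_0\big(\mathcal B,\ d_*(V,v/2)>2\varepsilon\big)\le\varepsilon\,\mathbb P_0(\mathcal B)+e^{-(\Theta(v)+\gamma)/h^2}.
$$

Replacing $\varepsilon$ by $\varepsilon/2$ completes the proof. ∎
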